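# Ratchets and Regret in Convex State Spaces, with Applications to Trading and State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an algorithm can compete with the best of $k$ experts if all players must obey the same convex dynamics with hard constraints. For every finite-dimensional convex system that starts at rest or is polyhedral, the minimax regret for Lipschitz concave payoffs over $T$ rounds is bounded, $\Theta(\sqrt{T\log k})$, or $\Theta(T)$. It is linear exactly when the system has a *ratchet*: an affine statistic that the players can influence but never decrease. Our algorithm is deterministic, so Nature may be non-oblivious. This answers both questions left open by Dworkin, Kearns and Nevmyvaka (2014). We obtain tight non-oblivious regret bounds in their continuous model, and we characterize the finite state machines, deterministic or stochastic, that admit no-regret learning. If payoffs may depend on only part of the state, the same question becomes undecidable.

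## 1. Introduction

An algorithm for prediction with expert advice is normally free to change experts at any time. It loses this freedom when actions move the players through a state space, because the new expert may be somewhere else. Dworkin, Kearns and Nevmyvaka (2014) studied players who take small steps in a convex region. Their algorithm follows a lazy random leader and captures each new leader by a pursuit strategy. They asked whether no-regret is possible in continuous spaces against a non-oblivious adversary, and which finite state machines allow it at all.

We treat these as one question about *convex systems*, in which the allowed transitions form a convex set. Small steps in a convex region are an example, as are linear control systems with convex constraints. A finite machine becomes one when we replace states by probability distributions.

Convex systems have an evident obstruction to learning. Suppose some affine statistic can never decrease, and one expert raises it further than another. Nature rewards the statistic until the algorithm commits, and then penalizes it. We call such a statistic a ratchet. Our main result, Theorem 2, says that this is the *only* obstruction, for any system that starts at rest or is polyhedral. Without a ratchet, the stateless rate $\sqrt{T\log k}$ is attainable. No stability, mixing, controllability or strictly feasible policy is assumed, and capture itself may be impossible.

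The algorithm holds an average of the experts together with a small reserve. When the weights change, it sends a small part of its holdings in pursuit of a target that has been diluted with the reserve. We show that the absence of a ratchet always supplies a suitable reserve. For symmetric systems we also determine the time needed to learn, up to universal constants and in every dimension.

We then return to the two questions. In a region of diameter $d$ with step size $\epsilon$, the non-oblivious regret is $\Theta(\sqrt{(d/\epsilon)T\log k})$ for concave payoffs, which include trading profits. For arbitrary payoffs it is linear. A finite machine admits no-regret exactly when policies cannot influence the recurrent class and phase in which they end.

## 2. Related Work

The bound of Dworkin et al. (2014) has order $(\log k+(d/\epsilon)^2)\sqrt T$ and requires an oblivious Nature. Emek et al. (2020) extend the reduction to general deterministic processes under a sufficient condition called chasability. Bhatia and Sridharan (2020) bound regret under general dynamics through complexity and stability terms. For stochastic machines, Even-Dar et al. (2009) assume that every policy mixes. Chandrasekaran and Tewari (2021) obtain $\sqrt T$ regret for communicating machines that are deterministic or have a state in which the player can wait.

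Averaging stateful experts is an established idea. Geulen et al. (2010) use it to derandomize buffering with convex costs, and Abernethy and Kale (2013) use it for market making. Xu (2026) tracks an exponentially weighted average of simulated trajectories of a linear system. Li et al. (2021) meet hard constraints by assuming a strictly safe policy. Our algorithm builds on these ideas. Our main addition is a condition that is necessary as well as sufficient, in the spirit of the classification of partial monitoring games (Bartók et al., 2014).

The geometric tools come from control and economics. Dual tests for the controllability of convex processes are due to Aubin et al. (1986). The face $F$ in Section 5.3 is the von Neumann facet of turnpike theory (McKenzie, 1963).

## 3. Preliminaries

A *convex system* has a compact convex set $S\subset\mathbb R^n$ of states, a compact convex set $K\subset S\times S$ of moves, and a start $s_0$. Every state has at least one move. Additional control variables can be stored in the state.

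A *path* is a sequence of states joined by moves. A *run* is a path that is at $s_0$ at time $0$. Convex combinations of paths with fixed weights are paths, so the set $X_t$ of states occupied by runs at time $t$ is compact and convex. The system is *at rest* if $(s_0,s_0)\in K$, and *polyhedral* if $K$ is a polytope.

In round $t$, each of $k\ge2$ experts extends its run $x^i$ by one move. The algorithm sees these moves and extends its own run $a$. Nature then chooses a concave function $p_t:K\to[0,1]$, and each player earns the value of its move. Nature and the experts may use everything the algorithm has done. Regret is the largest total payoff of an expert minus that of the algorithm. We write $R_k(T)$ for the least worst-case regret of a deterministic algorithm.

Lower bounds on $R_k(T)$ also apply to randomized algorithms facing an oblivious Nature. The mean of a random run is a run that earns at least as much, and a deterministic algorithm can be simulated in advance. In lower bounds we shift and rescale payoffs to fit the required range.

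**Definition.** An affine function $f$ is a *ratchet* of period $m$ if $f(s_m),f(s_{2m}),\dots$ is nondecreasing along every run, and its limit is not the same for all runs.

We use two facts about relative interiors. First, linear maps carry relative interiors onto relative interiors (Rockafellar, 1970, Theorem 6.6). Second, let $Y\subset S$ be convex, $v\in\operatorname{ri}Y$ and $s\in S\cap\operatorname{aff}Y$. Then $v=\beta s+(1-\beta)v'$ for some $\beta\in(0,1)$ and $v'\in Y$. Once we fix a path $u$ from $v'$, every path $z$ from $s$ gives a path $\beta z+(1-\beta)u$ from $v$. We call this *embedding* $z$ at $v$.

We also use a standard lower-bound argument. Put $\kappa=\lfloor\log_2k\rfloor$.

**Lemma 1.** *Suppose that in each of $N\ge\kappa$ blocks of rounds, the experts can choose between paths $x,y$ with common endpoints. Suppose Nature has independent random payoffs for the blocks, under which no algorithm gains on $x$ in expectation, while $y$ gains $\pm B$ on $x$ with equal probability. Then $R_k(T)\ge B\sqrt{N\kappa}/4$.*

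*Proof.* Form $\kappa$ groups of at least $N/(2\kappa)$ blocks. Let $2^\kappa$ experts realize all choices of $x$ or $y$ by group. A sum of $j$ random signs has expected absolute value at least $\sqrt{j/2}$. Hence the better choice gains at least $\frac B2\sqrt{N/(4\kappa)}$ on $x$ in expectation in each group. □

## 4. Main Algorithm

By concavity, it would suffice to follow the exponentially weighted average of the experts. This average need not be a run. The experts may already be moving as fast as the constraints permit, which leaves no room to change the weights.

We make room by holding a fraction $\delta$ of the position in a fixed run $c$, called the *base*. The system allows *diluted pursuit* with parameters $t_0$, $L$ and $\lambda\in(0,1]$ if the following holds for all runs $x,y$ and all $t\ge t_0$. A pursuer that sees each move of $y$ before making its own can go

$$\text{from }\ \lambda x_t+(1-\lambda)c_t\ \text{ at time }t\quad\text{to}\quad\lambda y_{t+L}+(1-\lambda)c_{t+L}\ \text{ at time }t+L .$$

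Ordinary capture is the case $\lambda=1$. We write $\tau=L/\lambda$.

**Algorithm 1** Diluted Pursuit

```
Input: base c, parameters t0, L, λ, reserve δ;  set η = λδ
w ← uniform;  until time t0 follow (1−δ) Σ w_i x^i + δc
for each phase of L rounds do
  w'_i ∝ exp(η · (payoff of expert i in earlier phases) / L)
  θ ← (1−δ) Σ (w'_i − w_i)^+
  x ← average of the experts with weights ∝ (w_i − w'_i)^+
  y ← average of the experts with weights ∝ (w'_i − w_i)^+
  z ← pursuer from λx + (1−λ)c to λy + (1−λ)c   {omit if θ = 0}
  follow (1−δ) Σ min(w_i, w'_i) x^i + (θ/λ) z + (δ + θ − θ/λ) c
  w ← w'
end for
```

**Theorem 1.** *If the system allows diluted pursuit, then $R_k(T)\le t_0+3\sqrt{\tau T\ln k}$.*

*Proof.* Take $\delta=\frac23\sqrt{\tau\ln k/T}$. If $\delta>1$ or $T<L$, the bound exceeds $T$, so assume otherwise.

Since $w'_i\ge e^{-\eta}w_i$, the weights change by at most $\eta$ in total variation. Thus $\theta\le\lambda\delta$, and the coefficients followed during a phase are nonnegative and sum to one. The combination equals $(1-\delta)\sum w_ix^i+\delta c$ at the start of the phase and $(1-\delta)\sum w'_ix^i+\delta c$ at its end. The algorithm therefore follows a run.

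On $N$ gains in $[0,1]$, exponential weights has regret at most $\ln k/\eta+\eta N/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). There are at most $2T/L$ phases. So after time $t_0$, the $w'$-average of the experts' payoffs trails the best expert by at most

$$L\ln k/\eta+\eta T/4. \tag{1}$$

By concavity and nonnegativity, the algorithm trails this average by at most $\delta+\theta\le2\delta$ per round. Its regret is at most $t_0+\tau\ln k/\delta+9\delta T/4$, which is the claimed bound. □

## 5. Characterization

**Theorem 2.** *Let a convex system be at rest or polyhedral, and let payoffs be concave and 1-Lipschitz.*

1. *If there is a ratchet, then $R_k(T)=\Theta(T)$. Two experts and affine payoffs suffice for the lower bound.*
2. *If there is no ratchet, then $R_k(T)=O(\sqrt{T\log k})$. Moreover, either $R_k(T)$ is bounded, or $R_k(T)=\Theta(\sqrt{T\log k})$ for all $T\ge C\log k$.*

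*The constants depend only on the system. For systems at rest, the Lipschitz condition is unnecessary.*

The proof occupies Sections 5.1–5.4. There, $C$ and $C'$ denote constants that depend on the system.

### 5.1. Ratchets Force Linear Regret

Let the ratchet $f$ have limits $\alpha<\alpha'$ along the runs $x$ and $y$, and let $N=\lfloor T/(3m)\rfloor$. Nature pays only in rounds divisible by $m$. In the first $N$ of these, it pays $f$ of the new state. The algorithm earns at most $NU$, where $U=f(a_{Nm})$.

If $U\le(\alpha+\alpha')/2$, Nature stops, and $y$ has earned $N\alpha'-o(N)$. Otherwise Nature pays $-f$ in the next $2N$ such rounds. The algorithm's total is then at most $-NU$, while that of $x$ is $-N\alpha+o(N)$. In both cases the regret is at least $N(\alpha'-\alpha)/2-o(N)$.

### 5.2. Systems at Rest

Near a stationary move in the relative interior of the move set, a convex system behaves like a linear one.

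**Lemma 2.** *Let $(S^*,F)$ be a convex system in $\mathbb R^n$ with $(e,e)\in\operatorname{ri}F$. Put $V=\operatorname{span}(S^*-e)$ and $\Lambda=\operatorname{span}(F-(e,e))$. Let $W$ be the set of points reachable from $0$ by steps in $\Lambda$. Then $W$ is a subspace of $V$, and:*

*(a) There is $\gamma>0$ such that, for all $v,v'\in W$ of norm at most $\gamma$, a path of $n$ moves leads from $e+v$ to $e+v'$.*

*(b) There is a linear map $A$ on $V/W$ with $[s'-e]=A[s-e]$ for all $(s,s')\in F$.*

*Proof.* The points reachable in $j$ steps form an increasing chain of subspaces, each determined by the previous one. So all of $W$ is reachable in $n$ steps. Every point of $V$ has a step in $\Lambda$, and steps from $W$ stay in $W$. This gives (b).

For (a), take any $n$ steps from $v$, and add a sequence from $0$ that corrects the endpoint to $v'$. The result can be chosen linearly in $(v,v')$. When $v$ and $v'$ are small, its steps lie in $F-(e,e)$. □

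Suppose the system is at rest, with $s_0=0$. The sets $X_t$ increase. Embedding at a point of $\operatorname{ri}X_t$ shows that $\operatorname{span}X_{t+1}$ is the span of all successors of $S\cap\operatorname{span}X_t$. These spans therefore stabilize at $V=\operatorname{span}X_n$, and no move leaves $S^*=S\cap V$. Put

$$F=\{(s,s')\in K:s\in S^*\},\qquad D=\{s'-s:(s,s')\in F\}.$$

Every path in $S^*$ can be embedded in a run from time $n$ on.

We have $0\in D$. If $0\notin\operatorname{ri}D$, some linear $f$ is nonnegative on $D$ and positive at a point of $D$. Then $f$ is nondecreasing along all runs. The constant run has limit $0$, and embedding a move that increases $f$ gives a run with positive limit. So $f$ is a ratchet.

Without a ratchet, then, $0\in\operatorname{ri}D$, and some $(e,e)$ lies in $\operatorname{ri}F$. Since $(0,0)\in F$, we have $\Lambda=\operatorname{span}F$. All runs take steps in $\Lambda$, so $W=V$.

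Embed the constant path at $e$ to obtain the base $c=\beta e+(1-\beta)u$. By Lemma 2(a), for $t\ge n$ we can steer $c_t+v$ to $c_{t+n}$ whenever $v\in V$ and $|v|\le\beta\gamma$. Now

$$\lambda x_t+(1-\lambda)c_t=\lambda y_t+(1-\lambda)(c_t+v),\qquad v=\tfrac{\lambda}{1-\lambda}(x_t-y_t).$$

For a small fixed $\lambda$, the pursuer copies $y$ with the first term and steers the second back to $c$. This is diluted pursuit, and Theorem 1 applies.

The argument also gives a direct test. A system at rest admits no-regret exactly when $\operatorname{ri}F$ contains a stationary move.

### 5.3. Polyhedral Systems

A general start brings periodic behavior and differences between runs that decay without ever vanishing. Suppose that $K$ is a polytope and there is no ratchet.

*Step 1: a recurring face.* Let $\Phi_t$ be the smallest face of $S$ containing $X_t$, so that $\operatorname{ri}X_t\subset\operatorname{ri}\Phi_t$. By embedding, every successor of a point of $\Phi_t$ has positive weight in a convex combination that lies in $X_{t+1}$. It therefore belongs to $\Phi_{t+1}$. Thus $\Phi_{t+1}$ is the smallest face containing the successors of $\Phi_t$, and the sequence of faces is eventually periodic.

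Choose $m$ with $\Phi_m=\Phi_{2m}=\dots=\Phi$. Let $G\subset\Phi\times\Phi$ be the polytope of pairs joined by $m$ moves. Every path from $\Phi$ can be embedded in a run from time $m$ on.

*Step 2: convergence to a core.* The polytope $D=\{s'-s:(s,s')\in G\}$ contains $0$, because the average step of a long $G$-path tends to zero. Let $D_0$ be the face with $0\in\operatorname{ri}D_0$. Choose a linear $f$ that is nonnegative on $D$ and vanishes there exactly on $D_0$. Put

$$F=\{(s,s')\in G:f(s')=f(s)\}.$$

Since $F$ maps onto $D_0$, some $(e,e)$ lies in $\operatorname{ri}F$.

The function $f$ is nondecreasing along $G$-paths and is not a ratchet, so it has the same limit along all runs. By embedding, it has a single limit $g(s)$ along all $G$-paths from any given $s\in\Phi$. Averaging paths shows that $g$ is affine, and clearly $g(s')=g(s)$ on $G$. Hence $h=g-f$ is affine and nonnegative on $\Phi$, with $h(e)=0$ and

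$$h(s)-h(s')=f(s')-f(s)\quad\text{on }G.$$

The function $(s,s')\mapsto h(s)$ vanishes at a relative interior point of $F$, so it vanishes on $F$. At each vertex of $G$, therefore, either $h(s')<h(s)$ or $h(s)=h(s')=0$. It follows that for some $\rho_0<1$,

$$h(s')\le\rho_0h(s)\quad\text{on }G. \tag{2}$$

Let $S^*=\{s\in\Phi:h(s)=0\}$. Then $F$ consists of all $G$-moves from $S^*$, and $(S^*,F)$ satisfies the hypothesis of Lemma 2. Checking vertices also gives $\operatorname{dist}(s,S^*)\le Ch(s)$ on $\Phi$.

*Step 3: runs differ only in directions that can be steered.* Translate so that $e=0$. Take $V,W,A$ from Lemma 2, and extend the quotient map $V\to V/W$ to a linear map $Q$ on $\mathbb R^n$. Since $Qs'=AQs$ on $F$, checking vertices gives

$$|Qs'-AQs|\le Ch(s)\quad\text{on }G. \tag{3}$$

The polytope $QS^*$ is a neighborhood of $0$, and $A$ maps it into itself. So no eigenvalue of $A$ has modulus above one. Let $P$ be the spectral projection for the eigenvalues of modulus one. On the range of $P$, the map $A$ preserves volume and sends the polytope $PQS^*$ into itself, hence onto itself. It permutes the vertices, so $A^qP=P$ for some $q\ge1$.

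By (2) and (3), $(I-P)Qs$ decays exponentially along $G$-paths. If $s''$ follows $s$ by $q$ moves of $G$, the same inequalities give

$$|PQs''-PQs|\le Ch(s)\le C'\big(h(s)-h(s'')\big).$$

So $PQs_t$ converges exponentially along multiples of $mq$. Moreover, for each coordinate $\psi$ of $PQ$, the affine function $\psi-C'h$ is nondecreasing over $q$ moves of $G$. It is not a ratchet, so the limit of $PQs_t$ is the same for all runs.

Runs also approach $V$ exponentially. We conclude that there is $\rho<1$ such that, for all runs $x,y$ and all positive multiples $t$ of $mq$,

$$\operatorname{dist}(x_t-y_t,W)\le C\rho^t. \tag{4}$$

*Step 4: the algorithm.* Repeat an $m$-move loop at $e$, and embed it to obtain the base $c$. Let $L=nmq$. By Lemma 2(a), there is $\gamma'>0$ such that a path leads from $c_t+v$ to $c_{t+L}$ whenever $t$ is a positive multiple of $L$, $v\in W$ and $|v|\le\gamma'$.

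We use the following form of Hoffman's (1952) error bound. There is $H\ge1$ such that, for $(s,s')\in K$ and $\tilde s\in S$, some move from $\tilde s$ ends within $H|\tilde s-s|$ of $s'$.

Let $t_0=O(\log T)$ be a positive multiple of $L$ with $\rho^{t_0}\le1/T$. Use the phases and weights of Algorithm 1, with $\eta=\sqrt{\ln k/T}$ and $\delta$ a large constant times $\eta$. If $\delta>1$, the desired bound is trivial. Let $y^j$ be the average of the experts under the weights of phase $j$, and put $b^j=(1-\delta)y^j+\delta c$. The algorithm follows $b^1$ until time $t_0$.

At the start $t$ of phase $j$, let $v$ be the orthogonal projection of $a_t-b^j_t$ onto $W$. Both $a$ and $b^j$ are runs, so (4) gives $|a_t-b^j_t-v|\le C/T$. Provided that $|v|\le\gamma'\delta$, choose a path $\tilde c$ from $c_t+v/\delta$ to $c_{t+L}$. The path

$$(1-\delta)y^j+\delta\tilde c$$

starts at $b^j_t+v$ and ends at $b^j_{t+L}$. By Hoffman's bound, the algorithm can stay within $H^LC/T$ of it throughout the phase.

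The proviso holds in the first phase, where $v=0$. In each later phase, induction gives $|v|\le H^LC/T+\eta\operatorname{diam}S$, which is at most $\gamma'\delta$ by the choice of $\delta$. Errors do not accumulate, because (4) applies to the algorithm's own run at every phase.

By concavity and the Lipschitz condition, the algorithm trails the weighted payoff of the experts by at most $\delta+O(1/T)$ per round. Together with (1), this gives regret $O(\sqrt{T\log k})$.

### 5.4. The Two Sublinear Rates

In either setting, consider the paths of length $2L$ from $e$ to $e$, where $L=n$ for a system at rest.

Suppose there are two. Embed their concatenations in runs, and choose a linear function that separates the two loops at some step. In each block of $2L$ rounds, Nature pays this function at that step, with a random sign. Lemma 1 gives regret $\Omega(\sqrt{T\log k})$.

Suppose there is only one. Then $W=\{0\}$ by Lemma 2(a), and a system at rest has a single run. In the polyhedral case, every $m$-move path from $e$ returns to $e$, so that path is unique. Embedding at $e\in\operatorname{ri}S^*$ shows that the path from each point of $S^*$ is unique.

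By Step 2 and (4), at each positive multiple $t$ of $L$, any two runs are exponentially close to a common point of $S^*$. By Hoffman's bound, both stay exponentially close to the unique path from that point for the next $L$ rounds. Copying any one expert therefore has bounded regret. This completes the proof of Theorem 2. □

Two examples show the scope of the theorem. First, capture is not necessary. Let $S=[0,1]$ and $s_0=1$, with moves $s'\le2s$. A player at $0$ can never leave. Yet the system is at rest and $(\frac12,\frac12)$ is an interior move, so no-regret is possible.

Second, the theorem can fail for a system that is neither at rest nor polyhedral. Fix $r>3$, and let $S=[0,1]$ and $s_0=1$, with moves $0\le s'\le s-s^r/r$. The highest run satisfies $y_t=\Theta(t^{-\alpha})$, where $\alpha=1/(r-1)$. So every algorithm has regret $O(T^{1-\alpha})$.

For a matching bound, let one expert follow $y$ and another drop to $0$. With $N=\lfloor T/3\rfloor$ and a small constant $\zeta$, pay $-\zeta s$ in rounds $N+1,\dots,2N$. If $a_{2N}\ge y_{3N}/2$, the regret is at least $\zeta Ny_{3N}/2$. Otherwise pay $s$ for $N$ more rounds, which gives regret at least $N(y_{3N}/2-\zeta y_N)$. The rate is therefore $\Theta(T^{1-\alpha})$.

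### 5.5. Symmetric Systems

When $K=-K$ and $s_0=0$, one geometric parameter governs learning in every dimension. Discard unreachable states, so that $S\ne\{0\}$ is the closure of $\bigcup_tX_t$. The *saturation time* $\sigma$ is the least $t$ with $S\subset2X_t$. It is finite because $S/2$ lies in $\operatorname{ri}S$.

**Theorem 3.** *There is a universal constant $C$ such that, for every symmetric system, concave payoffs in $[0,1]$, and $T\ge2\sigma$,*

$$C^{-1}\min\{T,\sigma\log k\}\le R_k(T)\le8\sqrt{\sigma T\ln k}.$$

*Proof.* Say that a sequence has size $M$ if its steps lie in $MK$. Sizes add under sums and differences, and every point of $MS$ has a continuation of size $M$. Let $\|\cdot\|$ be the norm with unit ball $S$.

Continue any $v\in S$ for $\sigma$ moves, and subtract a sequence of size $2$ from $0$ to the same endpoint. This steers $v$ to $0$ with size $3$. So a sequence $z$ of size $6$ steers $x_t-y_t$ to $0$, and $(y+z)/7$ is a diluted pursuer with base $0$. Theorem 1 with $\tau=7\sigma$ gives the upper bound.

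For the lower bound, we first show that for positive integers $M,\ell$,

$$S\subset MX_\ell\quad\text{implies}\quad\sigma\le M\ell. \tag{5}$$

Take a run $y$ of length at least $M\ell$ that ends at a given reachable $v$. Divide its last $M\ell$ moves into $M$ stages. In stage $j$, follow $((j-1)y+z^j)/(2M)$, where $z^j$ has size $M$ and leads from $0$ to the position of $y$ at the end of the stage. This is a path from $0$ to $v/2$. Taking closures proves (5).

Assume $\sigma>18$ and put $\ell=\lfloor(\sigma-1)/18\rfloor$. For each $v\in S$, fix a run $y^v$ that is at $v/4$ at time $\sigma$ and at $0$ at time $2\sigma$. Call $v$ *easy* if, for some times $\sigma-2\ell<t_1<t_2\le\sigma$, a path is within $1/16$ of $0$ at $t_1$ and within $1/16$ of $y^v$ at $t_2$.

Given such a path, continue it after $t_2$ by $y^v$ plus a sequence of size $1/16$. Then subtract a continuation of size $1/16$ of its position at $t_1$. The result has size $9/8$, starts at $0$, and is within $1/8$ of $v/4$ at time $\sigma$. Thus every easy $v$ lies in $\frac92X_{2\ell}+\frac12S$. If all $v$ were easy, iteration would give $S\subset9X_{2\ell}$, contradicting (5).

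Fix a $v$ that is not easy. In rounds $\sigma-2\ell+1,\dots,\sigma-\ell$, Nature pays $-\|s\|/32$. If the algorithm never comes within $1/16$ of $0$ in these rounds, it loses $\ell/512$ to the constant run. Otherwise Nature pays $-\|s-y^v_t\|$ for the next $\ell$ rounds, and the algorithm loses at least $\ell/16-\ell/32$ to $y^v$.

If $\sigma\le18$, take $\|v\|=1$. In round $\sigma$, penalize the distance to whichever of $0$ and $v/4$ is farther from the algorithm. It loses at least $1/8$.

In either case, repeat the construction for $\min\{\kappa,\lfloor T/(2\sigma)\rfloor\}$ blocks of length $2\sigma$, with one expert for each pattern of the two runs. The losses add. □

In particular, the horizon beyond which per-round regret stays below a small universal constant is $\Theta(\sigma\log k)$.

## 6. Application: Trading Against a Reactive Market

In the model of Dworkin et al. (2014), $S$ is a convex set of inventories, and a move is a trade of size at most $\epsilon$. Let $S$ have diameter $d\ge6\epsilon$, with both quantities measured in any one norm.

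**Corollary 4.** *Against a non-oblivious Nature with concave payoffs in $[0,1]$,*

$$R_k(T)\le3\sqrt{(d/\epsilon)\,T\ln k}.$$

*For every $S$ and all $T\ge(d/\epsilon)\log_2k$, this is tight up to a universal constant, even for affine payoffs. Without concavity, every randomized algorithm has linear regret.*

*Proof.* Take the constant base $s_0$ and $\lambda=\epsilon/d$. Any two diluted positions are within $\epsilon$ of each other, so Theorem 1 applies with $L=1$ and $t_0=0$.

For the lower bound, let $\ell=\lfloor d/(6\epsilon)\rfloor$. The set $S$ contains a segment of length $3\ell\epsilon$ from $s_0$. Choose a linear $\varphi$ that changes by at most $1$ per move, and increases by exactly $1$ on a full step along the segment.

In a block of $6\ell$ rounds, $y$ first advances for $\ell$ rounds while $x$ waits. Both then advance at full speed for $2\ell$ rounds, and both return. During those $2\ell$ rounds, no player's *lead* $\varphi(s-x_t)$ can increase. Nature pays minus the lead for the first $\ell$ of them. With probability $1/2$, it pays twice the lead for the next $\ell$.

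Then $x$ earns $0$ and $y$ earns $\pm\ell^2$. An algorithm with lead $U$ at the midpoint earns at most $-\ell U+\ell U=0$ in expectation. Divide the payoffs by $4d/\epsilon$ and apply Lemma 1.

The last claim follows as for switching costs (see Altschuler & Talwar, 2018). Two experts settle at points more than $2\epsilon$ apart. Before each round, Nature puts payoff $1$ on one of these points that the algorithm cannot reach, and $0$ elsewhere. Some expert earns $T/2-O(1)$, and the algorithm earns nothing. □

Trading profit is linear in the inventory and the trade. Corollary 4 therefore covers prices that react arbitrarily to the algorithm, as well as convex transaction costs.

We can also charge each expert for its own lasting price impact. Add to the state a displacement $I$, which starts at $0$ and is changed by a trade $\Delta$ to $I'=\rho I+\Delta$, where $0\le\rho<1$. The trade costs

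$$\langle\Delta,\rho I+\Delta/2\rangle=\tfrac12(1-\rho^2)|I|^2+\tfrac12\big(|I'|^2-|I|^2\big).$$

The first term is convex, and the second telescopes to a bounded quantity. With symmetric risk limits and an empty initial inventory, Theorem 3 again gives regret $O(\sqrt{T\log k})$.

## 7. Application: Finite State Machines

Consider a finite machine with known, possibly random, transitions. Each expert announces in each round a rule for choosing an action in every state. An oblivious Nature assigns payoffs in $[0,1]$ to state-action pairs, and we compare expected totals.

Let $\mu_t$ be the law of a player's state-action pair in round $t$. The only constraint is that the state marginal of $\mu_{t+1}$ be the one induced by $\mu_t$. With a dummy pair as the start, this is a polyhedral system with linear payoffs. Any algorithm defines a run, and any run is executed by drawing actions from $\mu_t$ conditioned on the actual state.

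Form the Markov chain in which actions are uniformly random. Let $U_1,\dots,U_J$ be the cyclic subclasses of its recurrent classes, and let $r$ be a common multiple of their periods. Under any policy, a player in $U_i$ is again in $U_i$ after $r$ rounds. So the limit

$$\omega_i=\lim_{j\to\infty}\Pr[\text{the state in round }jr\text{ lies in }U_i]$$

exists for every policy.

**Corollary 5.** *If no $\omega_i$ depends on the policy, the machine admits regret $O(\sqrt{T\log k})$. Otherwise its minimax regret is linear.*

*Proof.* If $\omega_i$ depends on the policy, the mass of $U_i$ is a ratchet.

For the converse, note that Section 5.3 needed a common limit only for affine functions $f$ that are nondecreasing on all $m'$-move paths from $\Phi$, for some multiple $m'$ of $m$. We may take $m'$ divisible by $r$. The face $\Phi$ consists of all laws on some set of state-action pairs. On this set, $f$ is a subharmonic function of the $m'$-step uniform chain. It is therefore constant on each recurrent class of that chain, and these classes are the sets of pairs over the $U_i$ that occur.

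The $\omega_i$ sum to one under the uniform policy, and hence under every policy. So they determine the limit of $f$, which is then the same for all runs. □

Every communicating machine passes this test, with no assumption of aperiodicity or of a waiting state. A deterministic machine passes exactly when all infinite walks from its start enter the same terminal component in the same phase.

### 7.1. Hidden State

So far Nature could price every coordinate. Suppose instead that each state-action pair has an *output* in $\{-1,0,1\}$, and that payoffs must equal $\theta_t$ times the output, with $|\theta_t|\le1$. Then no computable criterion exists.

**Theorem 6.** *For deterministic finite machines with these payoffs, it is undecidable whether the minimax regret is $O(\sqrt{T\log k})$ or $\Omega(T)$.*

*Proof.* Consider a probabilistic automaton with two letters, a fixed initial state, and transition probabilities in $\{0,\frac12,1\}$. It is undecidable whether some word is accepted with probability above $1/2$ (Condon & Lipton, 1989; see Rote, 2024, Theorem 1). Keep only reachable states, and regard each transition as driven by a fair sign. As in Chatterjee et al. (2024), add a letter # that restarts the automaton.

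Our machine's first move chooses permanently between a *script* and a *simulator*. The simulator stores an automaton state $z$. Both work in frames with four parts.

1. In two rounds, the player freely outputs $\pm1$, encoding a letter. Two of the four codes mean #.
2. There is one round for each automaton state. In the round for $z$, the simulator chooses and outputs a sign. In the others it outputs $0$.
3. In a verdict round, the simulator outputs $0$ unless the letter is #. On #, it must output $1$ if $z$ is accepting, and may output $\pm1$ otherwise.
4. In a spare round, the simulator outputs $0$ or $1$ at will. It then updates $z$ using the letter and the sign.

The script outputs $0$ in parts 2–4.

Suppose no word is accepted with probability above $1/2$. The simulator can then match the expected outputs of any script expert online. It copies the letters, draws fair signs, and randomizes its verdicts in rejecting states so that the mean is zero. We may thus replace every expert by one in the simulator. The simulator is strongly connected, so Corollary 5 gives regret $O(\sqrt{T\log k})$.

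Suppose instead that $w$ is accepted with probability $1/2+\zeta$, where $\zeta>0$. One expert enters the simulator and outputs $1$ in every spare round. Another, $y$, enters the script and repeats $w$#. Let $\pi$ be the probability that the algorithm enters the simulator. If $\pi\le1/2$, rewarding the spare rounds gives linear regret.

Otherwise Nature chooses $\theta_t=\pm1$ so that the regret to $y$ in round $t$ is the absolute difference of expected outputs. Let $E_i$ be the sum of these differences in frame $i$. Let $\nu_i$, of total mass $\pi$, be the law of the stored state at the start of that frame.

Part 1 contributes to $E_i$ at least twice the probability of a wrong letter. Part 2 contributes the $\ell_1$ distance between the joint law of state and sign and the same law with a fair sign. Hence

$$\|\nu_{i+1}-\nu_iM_i\|_1\le E_i,$$

where $M_i$ is the transition matrix of the letter played by $y$.

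Let $i<j$ be consecutive frames in which $y$ plays #. Stochastic matrices do not increase $\ell_1$ distance, so the accepting mass of $\nu_j$ exceeds its rejecting mass by at least $2\zeta\pi-(E_i+\dots+E_{j-1})$. This excess is at most the expected verdict plus the probability of a wrong letter in frame $j$, and hence at most $E_j$. Therefore $E_i+\dots+E_j\ge\zeta$ for every repetition, and the regret is linear. □

## 8. Future Work

Theorem 2 gives the optimal dependence on $T$ and $k$, but does not determine how the constant depends on the system. Even for symmetric systems, the two bounds of Theorem 3 meet only near $T=\sigma\log k$. It also remains open whether the gap between $\sqrt T$ and $T$ holds for all polyhedral systems with hidden coordinates. Finally, one could ask for a similar classification when the algorithm observes only its own payoff.
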